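# Biometric Identification Under Noisy Enrollment When the Other Records Are Forged

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete memoryless biometric identification system in which an attacker reads the database and then overwrites records other than that of the individual to be identified. The attacker has no further information about this individual. Encoders may be randomized and may depend on the individual's index. Yachongka and Yagi (2019) found the capacity region of identification, secrecy, template, and privacy-leakage rates for an honest database. We show that this region is unchanged even if all other records are forged. It is attained with perfect secrecy and with small error for every individual in every possible database.

The usual decoders cannot attain it. Under unlimited forgery, and with no constraint on the template and privacy-leakage rates, decoders that score each record separately and output the best one attain exactly half of the identification capacity. If they may first inspect the database and attach one of $K$ labels to each record, they attain exactly the fraction $K/(K+1)$. We determine the corresponding identification–secrecy region for every $K$ and every exponential number of forgeries.

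## I. Introduction

A biometric identification system (BIS) stores a template for each enrolled individual and later matches a fresh scan against the stored templates. Its information-theoretic study began with O'Sullivan and Schmid [1] and Willems et al. [2]. The identification capacity is $C=I(Y;Z)$, where $Y$ and $Z$ are the enrollment and identification scans [2]. Tuncel [3] added template compression, and Ignatenko and Willems [4] added secret data and privacy-leakage. Günlü and Kramer [5] treated secrecy and privacy under noisy enrollment for one individual. Yachongka and Yagi [6] characterized all four rates under noisy enrollment, and their result was extended to strong secrecy [7] and Gaussian sources [8].

A distinctive requirement of [6] is that nothing is assumed about which individual comes to be identified. The error probability is nevertheless averaged over the other individuals' templates, which are taken to be independent of his or hers. Since templates are treated as public, an attacker who can enroll or alter other records can destroy this independence. Tampering with stored templates is a recognized threat [9]. The closest capacity result we know, by Kittichokechai and Caire [10], lets an attacker who has read the database forge the identification scan, but keeps the database honest.

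We ask what remains of the region of [6] when nothing is assumed about the other records either. There is reason to expect a large loss. A template that supports identification rate $R_I$ leaves only about $2^{n(C-R_I)}$ distinguishable candidates for the enrolled scan. Once $R_I>C/2$, the database has room to enroll all of them under false names.

For an attacker who knows only the database, and for randomized, index-dependent encoders, we prove the following.

1) The whole region of [6] survives any number of forged records.
2) Suppose the decoder outputs the record with the best score, and the score of a record depends on the rest of the database only through a label with $K$ values. Against $2^{nR_A}$ forgeries with $R_A\le R_I$, and with template and privacy-leakage rates unconstrained, the achievable identification and secrecy rates are exactly those with $R_I+\max\{R_S,R_A/K\}\le C$.

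Thus the barrier at $C/2$ is real for maximum-likelihood and joint-typicality decoding, which have $K=1$. One label bit per record moves it to $2C/3$.

The direct part uses a noisy analogue of lossless expansion [11]. Repeatedly passing to the members of a set that still have many conflicts is an idea from one-probe data structures [12] and universal compression [13]. Our encoder is a variant of the likelihood encoder [14]. The converse for labeled decoders builds a random tree of forged records and eliminates one label per generation. It uses soft covering [15], the Verdú–Han bound [16], and a symmetry argument in the spirit of arbitrarily varying channels [17].

Section II gives the model, Sect. III the results, Sect. IV the proofs, and Sect. V some open questions. Three lemmas are proved in the appendices.

## II. System Model

### A. Notation

Alphabets are finite, logarithms have base two, and $[a,b]=\{a,\dots,b\}$. The letters $x,y,z,u$ denote sequences of length $n$. We write $P(z)$, $P(z|y)$, $P(y|u)$, and so on for the corresponding product distributions. Total variation distance, which is half the $\ell_1$ distance, is denoted by $\|\cdot\|$.

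### B. Model Descriptions

*(I) Enrollment Phase:* Individuals $i\in\mathcal I=[1,M_I]$ have independent bio-data sequences $X_i^n$, each i.i.d. with law $P_X$. The scan $Y_i^n$ is the output of a memoryless channel $P_{Y|X}$ with input $X_i^n$. An encoder $f_i$, which may use private randomness, maps $Y_i^n$ to a template $J(i)\in\mathcal J=[1,M_J]$ and secret data $S(i)\in[1,M_S]$. The honest database is $\mathbf J=(J(1),\dots,J(M_I))$. A *record* is a pair $q=(i,j)\in\mathcal I\times\mathcal J$.

*(II) Forgery Phase:* The attacker knows the code, the database $\mathbf J$, and the index $i$ of the individual who will be identified. It changes at most $2^{nR_A}$ entries other than the $i$th, producing a database $\mathbf j$. We call $R_A\in[0,\infty]$ the *forgery rate*.

*(III) Identification Phase:* The scan $Z_i^n$ is obtained from $X_i^n$ through a memoryless channel $P_{Z|X}$, independently of the enrollment noise. The decoder $g$ estimates $(i,S(i))$ from $(Z_i^n,\mathbf j)$. It is not told which entries were changed or when they were written. It may use independent randomness $\omega$ hidden from the attacker.

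Whenever $\Pr\{J(i)=j_i\}>0$, put

$$e(i,\mathbf j)=\Pr\{g(Z_i^n,\mathbf j)\ne(i,S(i))\mid J(i)=j_i\}.$$

The error probability under the best attack is

$$P_e(i)=\mathbb E\Big[\max_{\mathbf j}e(i,\mathbf j)\Big],\tag{1}$$

where the maximum is over all $\mathbf j$ that have $j_i=J(i)$ and differ from $\mathbf J$ in at most $2^{nR_A}$ entries.

**Remark 1.** The encoder must depend on the index. With a common encoder, copying one template to a second position makes two individuals indistinguishable, so that $\max_iP_e(i)\ge1/2$ whenever $M_I\ge2$.

## III. Definitions and Main Results

**Definition 1.** A nonnegative tuple $(R_I,R_S,R_J,R_L)$ is *achievable at forgery rate $R_A$* if, for every $\delta>0$ and all large $n$, some encoders and decoder satisfy, for every $i\in\mathcal I$,

$$P_e(i)\le\delta,\tag{2}$$

$$\tfrac1n\log M_I\ge R_I-\delta,\qquad \tfrac1n\log M_S\ge R_S-\delta,\qquad \tfrac1n\log M_J\le R_J+\delta,\tag{3}$$

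$$\log M_S-H(S(i)|J(i))\le n\delta,\tag{4}$$

$$\tfrac1nI(X_i^n;J(i))\le R_L+\delta.\tag{5}$$

The set of these tuples, which is closed, is denoted by $\mathcal R(R_A)$.

Condition (4) combines small secrecy-leakage with the uniformity requirement of [4].

Let $\mathcal A$ be the set of nonnegative tuples such that

$$\begin{aligned}R_I+R_S&\le I(Z;U),\\ R_J&\ge I(Y;U)-I(Z;U)+R_I,\\ R_L&\ge I(X;U)-I(Z;U)+R_I\end{aligned}\tag{6}$$

for some $U$ with $Z-X-Y-U$. One may take $|\mathcal U|\le|\mathcal Y|+2$, so $\mathcal A$ is closed. It is the capacity region for an honest database [6, Theorem 1].

**Theorem 1.** *For every $R_A\in[0,\infty]$, we have $\mathcal R(R_A)=\mathcal A$. Moreover, each tuple of $\mathcal A$ is achievable with a deterministic decoder, with every pair $(J(i),S(i))$ exactly uniform, and with (2) strengthened to*

$$\max_{i\in\mathcal I}\ \max_{\mathbf j\in\mathcal J^{M_I}}e(i,\mathbf j)\le\delta.\tag{7}$$

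Under (7), the attacker may also choose the victim after reading the database. We next measure how much the treatment of one record must depend on the others.

**Definition 2.** A *$K$-level decoder* operates in two steps.

1) Before seeing the scan, it gives each index $i$ a label $\ell_i\in[1,K]$, which is an arbitrary function of $(\mathbf j,\omega)$.
2) Given the scan $z$, it selects the index $i$ that maximizes a real score $\sigma((i,j_i),\ell_i,z)$, breaking ties by the smaller index. The function $\sigma$ is arbitrary and may depend on $\omega$, but not on $\mathbf j$.

The decoder either outputs the selected index or declares a failure, which counts as an error. This choice and the estimate of the secret data are unrestricted.

Maximum-likelihood decoding is one-level. So is the decoder of [6], if its default output is read as a failure.

**Theorem 2.** *Fix $K\ge1$ and $R_A\in[0,\infty]$. A nonnegative pair $(R_I,R_S)$ is achievable at forgery rate $R_A$ with $K$-level decoders, for some $R_J$ and $R_L$, if and only if*

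$$R_I+\max\Big\{R_S,\ \frac{\min\{R_A,R_I\}}{K}\Big\}\le I(Y;Z).\tag{8}$$

*In particular, under unlimited forgery the identification capacity of $K$-level decoders is*

$$\frac{K}{K+1}\,I(Y;Z).$$

As a numerical example, take the setting of [6], with a uniform binary source and two binary symmetric channels of crossover probability $0.1$. Under unlimited forgery, the identification capacities are as follows.

| Decoder | $K=1$ | $K=2$ | $K=3$ | $K=4$ | unrestricted |
|---|---|---|---|---|---|
| Bits per symbol | 0.160 | 0.213 | 0.240 | 0.256 | 0.320 |

Both direct parts follow from one statement.

**Proposition 1.** *Suppose a nonnegative tuple satisfies (6) for some $U$ with $Z-X-Y-U$, and*

$$R_I+\min\{R_A,R_I\}/K<I(Z;U).\tag{9}$$

*Then it is achievable at forgery rate $R_A$ with a deterministic $K$-level decoder and exactly uniform pairs $(J(i),S(i))$. If $R_A\ge R_I$, then (7) can be met as well.*

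**Remark 2.** It follows that any tuple of $\mathcal A$ with $R_S>0$ withstands unlimited forgery with $\lfloor R_I/R_S\rfloor+1$ levels. The secret data thus also protect the identification itself.

## IV. Proofs of Theorems 1 and 2

### A. Achievability (Direct) Part

We first prove Proposition 1. Put $\rho=\min\{R_A,R_I\}$. Fix $\epsilon\in(0,1/7)$, and take $\gamma>0$ so small that $R_H=I(Z;U)-R_I-2\gamma$ satisfies $KR_H>\rho$. This is possible by (9). Set

$$M_I=\lceil2^{nR_I}\rceil,\qquad M_S=\lceil2^{nR_H}\rceil,\qquad M_J=\lceil2^{n(I(Y;U)-R_H+2\gamma)}\rceil.$$

Throughout, $n$ is sufficiently large.

*Random Code Generation:* For $u$ with $P(u)>0$, define

$$\begin{aligned}\mathcal E(u)&=\{y:P(y|u)\le2^{n(I(Y;U)+\gamma)}P(y)\},\\ \mathcal D(u)&=\{z:P(z|u)>2^{n(I(Z;U)-\gamma)}P(z)\}.\end{aligned}$$

Let $\mathcal T$ be the set of such $u$ for which

$$P(\mathcal E(u)|u)\ge1-\epsilon,\qquad P(\mathcal D(u)|u)\ge1-\epsilon,\qquad H(X^n|U^n=u)\ge n(H(X|U)-\gamma).\tag{10}$$

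The law of large numbers and Markov's inequality give $P_U^n(\mathcal T)\ge1-\epsilon$.

A *slot* is a pair $(q,s)$, where $q$ is a record and $s\in[1,M_S]$. For each slot, draw a codeword $u(q,s)$ independently from $P_U^n$ conditioned on $\mathcal T$.

*Encoding (Enrollment):* We use the encoders given by the next lemma.

**Lemma 1.** *With probability tending to one over the codebook, there are encoders with the following properties for every $i$. The pair $(J(i),S(i))$ is uniform. Given any value $(j,s)$ of this pair, the law of $Y_i^n$ is within distance $3\epsilon$ of $P(y|u)$, where $u=u((i,j),s)$.*

(Proof) See Appendix A. ∎

The sequences $X_i^n$ and $Z_i^n$ depend on $(J(i),S(i))$ only through $Y_i^n$. Hence their conditional laws are also within $3\epsilon$ of $P(x|u)$ and $P(z|u)$, respectively.

*Intermediate Steps:* The *load* that a slot with codeword $u'$ puts on a slot with codeword $u$ is $P(\mathcal D(u')|u)$.

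Let $\mathcal B$ be a set of records. A slot of a record in $\mathcal B$ is *crowded in $\mathcal B$* if the total load on it from all other slots of records in $\mathcal B$ exceeds $\epsilon$. The other slots of its own record are included in this total. Let $\partial\mathcal B$ be the set of records in $\mathcal B$ with more than $\epsilon M_S$ crowded slots. Note that $\mathcal B\subseteq\mathcal B'$ implies $\partial\mathcal B\subseteq\partial\mathcal B'$.

Put $t=n+\log(M_IM_J)$ and $\beta=2t/M_S$. Since $t=O(n)$ and $KR_H>\rho$,

$$\beta<1,\qquad 2\cdot2^{n\rho}\beta^K<1.\tag{11}$$

Call a set $\mathcal H$ of records *quiet* if

$$|\partial(\mathcal H\cup\mathcal F)|\le\beta|\mathcal F|\quad\text{for every set }\mathcal F\text{ of at most }M_I\text{ records}.\tag{12}$$

**Lemma 2.** *Each fixed set $\mathcal H$ of at most $M_I$ records is quiet with probability at least $1-2^{3-n}$ over the codebook.*

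(Proof) See Appendix B. ∎

By Lemmas 1 and 2 and Markov's inequality, we can fix a codebook for which

- the encoders of Lemma 1 exist;
- the empty set is quiet;
- the record set of a database with independent uniform templates is quiet with probability at least $1-\epsilon$.

By Lemma 1, the honest database has exactly this distribution.

*Decoding (Identification):* Let $\mathcal B_1$ be the record set of the stored database $\mathbf j$, and put $\mathcal B_{k+1}=\partial\mathcal B_k$. The label of a record $q$ is the largest $k\le K$ with $q\in\mathcal B_k$. The score is

$$\sigma(q,\ell,z)=\begin{cases}\ell&\text{if }z\in\mathcal D(u(q,s))\text{ for some }s,\\0&\text{otherwise.}\end{cases}$$

For the selected record $q$, the decoder outputs its index and the least $s$ with $z\in\mathcal D(u(q,s))$, or $s=1$ if there is none. In words, a conflict between matching records is settled in favor of the one that stays crowded for more rounds.

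*Analysis of Error Probability:* We claim that

$$\mathcal B_{K+1}=\emptyset\quad\Longrightarrow\quad e(i,\mathbf j)\le6\epsilon\ \text{ for all }i.\tag{13}$$

Let $q=(i,j_i)$ have label $k$. Then $q\in\mathcal B_k\setminus\partial\mathcal B_k$. Given $J(i)=j_i$, the secret $S(i)$ is uniform, so the slot $(q,S(i))$ is crowded in $\mathcal B_k$ with probability at most $\epsilon$.

Suppose this slot is not crowded, and let $u$ be its codeword. Under $P(z|u)$, with probability at least $1-2\epsilon$, the scan lies in $\mathcal D(u)$ and in the set $\mathcal D(\cdot)$ of no other slot of $\mathcal B_k$. Under the true conditional law of the scan, this probability is at least $1-5\epsilon$.

On this event $q$ has score $k$, the other records of $\mathcal B_k$ have score $0$, and all remaining records have score below $k$. The estimate of the secret is also correct. This proves (13).

Now suppose the honest record set $\mathcal H$ is quiet, and let $\mathcal F$ be the set of forged records. Then $\mathcal B_1\subseteq\mathcal H\cup\mathcal F$ and $|\mathcal F|\le\min\{2^{nR_A},M_I-1\}\le2^{n\rho}$. Therefore

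$$|\mathcal B_{K+1}|\overset{(a)}\le\beta^{K-1}|\mathcal B_2|\overset{(b)}\le\beta^K|\mathcal F|\overset{(c)}<1,$$

where

(a) holds because the empty set is quiet,

(b) holds because $\mathcal H$ is quiet and $\partial$ is monotone,

(c) follows from (11).

Hence $P_e(i)\le7\epsilon$ for every $i$.

If $R_A\ge R_I$, then $M_I\le2\cdot2^{n\rho}$. Quietness of the empty set then gives $|\mathcal B_{K+1}|\le\beta^KM_I<1$ for every database. So (7) holds with $6\epsilon$ in place of $\delta$.

*Analyses of Identification, Secrecy, and Template Rates:* Condition (3) holds for small $\gamma$ by the choice of $M_I,M_S,M_J$ and by (6). The left side of (4) is zero.

*Analysis of Privacy-Leakage Rate:* As in [6], consider a partial decoder that is told $i$ and estimates only $S(i)$. By (11) and (12), $\partial\{q\}=\emptyset$ for every record $q$. The argument for (13), applied to the set $\{q\}$, recovers $S(i)$ from $(J(i),Z_i^n)$ with error at most $6\epsilon$. Data processing and Fano's inequality give

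$$I(X_i^n;S(i)|J(i))\ge I(Z_i^n;S(i)|J(i))\ge(1-6\epsilon)nR_H-1.\tag{14}$$

Two laws on $\mathcal X^n$ within distance $3\epsilon$ have entropies within $3\epsilon n\log|\mathcal X|+1$. Thus Lemma 1 and (10) give

$$I(X_i^n;J(i),S(i))\le n\big(I(X;U)+\gamma+3\epsilon\log|\mathcal X|\big)+1.\tag{15}$$

Subtracting (14) from (15) proves (5) for small $\epsilon$ and $\gamma$. This proves Proposition 1.

*Completion of the Direct Parts:* For Theorem 1, apply Proposition 1 with $R_A=\infty$ and $K$ large. For Theorem 2, apply it with $U=Y$. If (9) fails only because the tuple is on the boundary, reduce $R_I$ by an arbitrarily small amount, which (3) permits. This works unless $I(Z;U)=0$. In that case $R_I=R_S=0$, and $M_I=M_J=M_S=1$ suffices. ∎

### B. Converse Part of Theorem 1

Our encoders are more general than those of [6], so we check that the converse of [6] extends to them. Only the honest database is used.

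Take a sequence of codes satisfying Definition 1 with $\delta=\delta_n\to0$. Let $W$ be uniform on $\mathcal I$ and independent of the individuals' data and of $\omega$. Write

$$Q=(W,J(W)),\qquad S=S(W),\qquad (X^n,Y^n,Z^n)=(X_W^n,Y_W^n,Z_W^n).$$

The last triple is i.i.d. and independent of $W$, and $(Q,S)-Y^n-X^n-Z^n$ is a Markov chain. Given $Q$, the other templates are independent of $(S,Z^n)$. Fano's inequality therefore gives

$$(1-\delta)\log M_I-1\le I(W;Z^n|\mathbf J)\le I(Q;Z^n),$$

$$H(S|Q,Z^n)\le1+\delta\log M_S.$$

Together with (4), the second bound yields $(1-\delta)\log M_S\le I(S;Z^n|Q)+n\delta+1$. In particular $\log M_S=O(n)$, and

$$nR_I\le I(Q;Z^n)+o(n),\qquad nR_S-o(n)\le H(S|Q)\le I(S;Z^n|Q)+o(n).$$

Adding these gives

$$n(R_I+R_S)\le I(Q,S;Z^n)+o(n).\tag{16}$$

For $V\in\{X,Y\}$ they also give

$$\begin{aligned}I(Q;V^n)&\ge I(Q,S;V^n)-H(S|Q)\\&\ge I(Q,S;V^n)-I(Q,S;Z^n)+nR_I-o(n).\end{aligned}\tag{17}$$

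The left side equals $I(J(W);V^n|W)$. It is at most $n(R_J+\delta)$ for $V=Y$ and at most $n(R_L+\delta)$ for $V=X$.

Let $U_m=(Q,S,Z^{m-1})$, where $m\in[1,n]$ indexes symbols. Memorylessness gives the chains $Z_m-X_m-Y_m-U_m$ and $Z^{m-1}-(V^{m-1},Q,S)-V_m$. Hence

$$I(Q,S;Z^n)=\sum_mI(U_m;Z_m),\qquad I(Q,S;V^n)\ge\sum_mI(U_m;V_m).$$

Substitute these into (16) and (17), and absorb a uniform time index into $U$. The inequalities (6) then hold up to $o(1)$. Since $\mathcal A$ is closed, the tuple lies in $\mathcal A$. ∎

### C. Converse Part of Theorem 2

Keep the notation of Sect. IV-B, now for codes with $K$-level decoders, and put $C=I(Y;Z)$. Theorem 1 gives $R_I+R_S\le C$. Suppose that (8) fails. Then there is $\gamma>0$ with

$$0<K(C-R_I+2\gamma)<\min\{R_A,R_I\}.\tag{18}$$

We may assume that records with different indices never have equal scores, by building the tie-breaking rule into $\sigma$.

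Write $P(y|q)$, $P(q|y)$, and $P(z|q)$ for the conditional laws of $(Q,Y^n,Z^n)$. Sampling from $P(q|y)$ means choosing a uniform index and running its encoder on $y$. Only records of positive probability occur below. Set

$$\Lambda=2^{n(C+2\gamma)}/M_I,\qquad N_F=\lceil n\Lambda\rceil.$$

**Lemma 3.** *Given $Q$, draw sequences $\tilde Y_1,\dots,\tilde Y_{N_F}$ independently from $P(y|Q)$. Then*

$$\eta_n:=\mathbb E\Big\|\frac1{N_F}\sum_{a=1}^{N_F}P_{Z|Y}^n(\cdot|\tilde Y_a)-P_{Z^n|Q}(\cdot|Q)\Big\|\to0.$$

(Proof) See Appendix C. ∎

*Construction of the Forged Database:* We generate a tree of depth $K$ with a record $Q_v$ at each vertex $v$. The root record has the law of $Q$.

Each vertex $v$ of depth less than $K$ has $N_F$ *families* of children, generated independently given $Q_v$. For family $a$, draw $\tilde Y_{v,a}$ from $P(y|Q_v)$, and then draw the records of $n$ children independently from $P(q|\tilde Y_{v,a})$.

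Every $Q_v$ has the law of $Q$, and the indices of the vertices are independent and uniform. The number of vertices is $N_T\le(K+1)(nN_F)^K$. By (3) and (18), for large $n$,

$$N_T\le2^{nR_A},\qquad\text{and}\qquad N_T/M_I\to0.\tag{19}$$

Call $v$ *present* if no other vertex has the same index. Take an honest database independent of the tree, and write into it the records of all present vertices. Call the result $\mathbf J^*$. This construction does not depend on the decoder.

For each $v$, draw $\tilde Z_v$ from $P(z|Q_v)$, independently of everything else given $Q_v$. Then

$$\Pr\{v\text{ is present and }g(\tilde Z_v,\mathbf J^*)\text{ does not output the index of }v\}\le\delta.\tag{20}$$

To see this, condition on the index $i$ of $v$, and write only $Q_v$ into the honest database. The result is again distributed as an honest database. If $v$ is present, $\mathbf J^*$ agrees with it at position $i$ and differs from it in at most $N_T$ positions. So (20) follows from (1), (2), and (19).

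*Elimination of Labels:* For each value of $\omega$ and each record $q$, we define label sets

$$[1,K]=\mathcal L_0(q)\supset\mathcal L_1(q)\supset\dots\supset\mathcal L_K(q)=\emptyset.$$

Given $\mathcal L_k(q)$ with $k<K$, put

$$\sigma_k(q,z)=\min_{\ell\in\mathcal L_k(q)}\sigma(q,\ell,z).$$

Some label $\ell_k^*(q)\in\mathcal L_k(q)$ attains this minimum with probability at least $1/K$ under $P(z|q)$. Remove one such label to obtain $\mathcal L_{k+1}(q)$. These definitions do not involve the database.

Call $v$ *$k$-good* if it is present and its label in $\mathbf J^*$ belongs to $\mathcal L_k(Q_v)$. Let

$$p_k=\max_{v:\ \mathrm{depth}(v)\le K-k}\Pr\{v\text{ is not }k\text{-good}\}.$$

Then $p_0\le N_T/M_I\to0$, whereas $p_K=1$. We reach a contradiction by showing that $p_k\to0$ implies $p_{k+1}\to0$ for each $k<K$.

*Analysis of One Generation:* Fix a vertex $v$ of depth at most $K-k-1$. Call $z$ *captured* if some $k$-good child $w$ of $v$ satisfies

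$$\sigma_k(Q_w,z)>\sigma_k(Q_v,z).$$

The set of captured sequences is determined by the tree, the honest database, and $\omega$.

Choose a family $a$ of $v$ uniformly, and draw $Z'$ from $P(z|\tilde Y_{v,a})$. Given $(a,\tilde Y_{v,a},Z',\omega)$, the record $Q_v$ and the records in family $a$ are i.i.d. with law $P(q|\tilde Y_{v,a})$.

Fix $h\le n$ and consider the first $h$ children in this family. By symmetry, $Q_v$ has a strictly larger value of $\sigma_k(\cdot,Z')$ than all of them with probability at most $1/(h+1)$. Otherwise one of them has a value at least as large. If that child is $k$-good, its index differs from that of $v$, so its value is strictly larger. Consequently,

$$\Pr\{Z'\text{ is not captured}\}\le\frac1{h+1}+hp_k.$$

Given the tree, the honest database, and $\omega$, the laws of $Z'$ and $\tilde Z_v$ are the two laws compared in Lemma 3. Hence

$$\Pr\{\tilde Z_v\text{ is not captured}\}\le\frac1{h+1}+hp_k+\eta_n.\tag{21}$$

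Let $E$ be the event that $v$ is present and has label $\ell_k^*(Q_v)$. Labels are assigned before the scan is seen. So, given $E$, the score of $v$ at $\tilde Z_v$ equals $\sigma_k(Q_v,\tilde Z_v)$ with probability at least $1/K$.

Suppose that this happens and that $\tilde Z_v$ is captured by $w$. The record $Q_w$ is in the database, and its score is at least $\sigma_k(Q_w,\tilde Z_v)$ because $w$ is $k$-good. It therefore beats $Q_v$, and the decoder does not output the index of $v$. From (20) and (21),

$$\frac{\Pr\{E\}}K\le\delta+\frac1{h+1}+hp_k+\eta_n.$$

If $v$ is $k$-good but not $(k+1)$-good, then $E$ occurs. Thus

$$p_{k+1}\le p_k+K\Big(\delta+\frac1{h+1}+hp_k+\eta_n\Big).$$

Letting $n\to\infty$ and then $h\to\infty$ gives $p_{k+1}\to0$. This contradicts $p_K=1$ and proves (8). ∎

## V. Conclusions and Future Works

For discrete memoryless systems with randomized, index-dependent encoders, the capacity region of [6] needs no assumption on the other records, provided the attacker knows only the database. Forgery does restrict the decoder. With $K$ labels per record and unconstrained template and privacy-leakage rates, unlimited forgery costs exactly the fraction $1/(K+1)$ of the identification capacity.

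Two questions remain open. The first is the region of all four rates for a fixed $K$, for which Proposition 1 gives only an inner bound. The second is the capacity when the attacker also holds a noisy scan of the victim.

## Appendix A: Proof of Lemma 1

Let $N=M_JM_S$ and $\tilde P(y|u)=P(y|u)\mathbf 1\{y\in\mathcal E(u)\}$. Fix $i$, and write $u_{js}=u((i,j),s)$.

For $y$ with $P(y)>0$, the $N$ random variables $\tilde P(y|u_{js})/P(y)$ are independent. They lie in $[0,2^{n(I(Y;U)+\gamma)}]$ and have mean at most $1/(1-\epsilon)$. Since $N\ge2^{n(I(Y;U)+2\gamma)}$, the Chernoff bound shows that their average exceeds $(1+\epsilon)/(1-\epsilon)$ with probability at most $\exp(-\epsilon^22^{n\gamma}/3)$.

There are only exponentially many pairs $(i,y)$. So, with probability tending to one,

$$\frac{(1-\epsilon)^2}N\sum_{j,s}\tilde P(y|u_{js})\le P(y)\quad\text{for all }i\text{ and }y.\tag{22}$$

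Assume (22). Let $\lambda_{js}=1-(1-\epsilon)^2P(\mathcal E(u_{js})|u_{js})$, which lies in $(0,3\epsilon]$ by (10). Let $\bar\lambda$ be the average of these numbers. The right side of (22) minus the left side is nonnegative and sums to $\bar\lambda$. It therefore equals $\bar\lambda\nu(y)$ for a distribution $\nu$. Define

$$\Gamma_i(j,s,y)=\frac1N\Big[(1-\epsilon)^2\tilde P(y|u_{js})+\lambda_{js}\nu(y)\Big].$$

The $y$-marginal of $\Gamma_i$ is $P(y)$, and its $(j,s)$-marginal is uniform. Let $f_i$ draw $(j,s)$ from $\Gamma_i(j,s|y)$.

The laws $\Gamma_i(y|j,s)$ and $P(y|u_{js})$ both dominate $(1-\epsilon)^2\tilde P(y|u_{js})$, which has mass $1-\lambda_{js}$. Their distance is therefore at most $3\epsilon$. ∎

## Appendix B: Proof of Lemma 2

For any fixed $u'$, a random codeword $\tilde U$ satisfies

$$\mathbb E\,P(\mathcal D(u')|\tilde U)\le\frac{P_Z^n(\mathcal D(u'))}{1-\epsilon}\le2\cdot2^{-n(I(Z;U)-\gamma)}.\tag{23}$$

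Fix $\mathcal F$ with $|\mathcal F|\le M_I$, put $\mathcal B=\mathcal H\cup\mathcal F$, and fix a nonempty set $\mathcal G\subseteq\mathcal B$. Condition on the codewords of $\mathcal B\setminus\mathcal G$, and order the $m=|\mathcal G|M_S$ slots of $\mathcal G$.

Call a slot of $\mathcal G$ *forward-heavy* if the load on it from $\mathcal B\setminus\mathcal G$ and the earlier slots of $\mathcal G$ exceeds $\epsilon/2$. Call it *backward-heavy* if the load from the later slots of $\mathcal G$ exceeds $\epsilon/2$. Every crowded slot is of at least one kind. So if $\mathcal G\subseteq\partial\mathcal B$, more than $\epsilon m/2$ slots are of the same kind.

Reveal the codewords of $\mathcal G$ in order. The set $\mathcal B$ has at most $2M_IM_S$ slots. By (23) and Markov's inequality, given the past, each slot is forward-heavy with probability at most

$$\pi=\frac{8M_IM_S}{\epsilon}\,2^{-n(I(Z;U)-\gamma)}\le\frac{32}\epsilon\,2^{-n\gamma}.$$

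Hence any specified $d$ slots are all forward-heavy with probability at most $\pi^d$. Revealing the codewords in reverse order gives the same bound for backward-heavy slots. Once $n$ is so large that $\pi^{\epsilon/2}\le1/4$,

$$\Pr\{\mathcal G\subseteq\partial\mathcal B\}\le2\cdot2^m\pi^{\epsilon m/2}\le2\cdot2^{-m}.$$

If $\mathcal H$ is not quiet, this event occurs for some pair $(\mathcal F,\mathcal G)$ with $|\mathcal G|>\beta|\mathcal F|$. For such a pair, $m/2\ge t|\mathcal F|$. Also $m/2\ge t|\mathcal G|$, because $\beta<1$. There are at most $(M_IM_J)^{a+b}$ pairs with $|\mathcal F|=a$ and $|\mathcal G|=b$. Therefore

$$\Pr\{\mathcal H\text{ is not quiet}\}\le2\sum_{a\ge0,\,b\ge1}(M_IM_J)^{a+b}2^{-t(a+b)}=2\sum_{a\ge0,\,b\ge1}2^{-n(a+b)}\le2^{3-n}.$$

∎

## Appendix C: Proof of Lemma 3

We first show that

$$\xi_n:=\Pr\{P(Z^n|Y^n)>\Lambda P(Z^n|Q)\}\to0.$$

By the law of large numbers, $P(Z^n|Y^n)\le2^{n(C+\gamma)}P(Z^n)$ with probability tending to one. It therefore suffices to prove that

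$$\Pr\{P(Z^n|Q)<2^{-n\gamma}M_IP(Z^n)\}\le\delta+2^{-n\gamma}.\tag{24}$$

Following [16], condition on the honest database and on $\omega$. Let $\mathcal Z_i$ be the set of scans decoded to index $i$. These sets are disjoint. The probability that the event in (24) occurs and the index is decoded correctly is thus at most

$$\sum_i\frac1{M_I}\sum_{z\in\mathcal Z_i}2^{-n\gamma}M_IP(z)\le2^{-n\gamma}.$$

Adding the error probability gives (24).

The rest is the usual soft-covering estimate [15]. Fix $Q=q$, and split $P(z|y)=P_1(z|y)+P_2(z|y)$, where

$$P_1(z|y)=P(z|y)\,\mathbf 1\{P(z|y)\le\Lambda P(z|q)\}.$$

Since $Q-Y^n-Z^n$, the mean of $P(z|\tilde Y_a)$ is $P(z|q)$. The average of $P_1(z|\tilde Y_a)$ over $a$ therefore has variance at most $\Lambda P(z|q)^2/N_F$. Its mean absolute deviation, summed over $z$, is at most $\sqrt{\Lambda/N_F}\le n^{-1/2}$.

For $P_2$, the summed mean absolute deviation is at most twice the expected total mass of $P_2$. Averaged over $q$, that mass is $\xi_n$. Hence $\eta_n\le\xi_n+\tfrac12n^{-1/2}\to0$. ∎
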